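# Finite State Machines and Typical Recurrent Neural Networks – Minimal States and Attractors for Wide Hidden Layers and Vanishing Training Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network obtained by choosing weights at random among all those that fit a finite state machine $\mathcal M$. The networks are second-order logistic recurrent networks whose $L$ state neurons and $M$ output neurons read a sufficiently wide hidden layer. The weights are uniformly distributed in a sufficiently large cube. The machine is reduced and strongly connected, with $n\ge2$ states and an input set $X$ of at least two symbols. We assume $L\ge 9|X|n$ or $M\ge n$. The training set consists of all words of length at most $T$, where $T\ge n(L+4)/2$.

As the tolerated error $\varepsilon$ tends to zero, the fraction of weights that fit is of order $\varepsilon^\kappa$, with an explicit $\kappa$. With probability close to one, the network states on the training set form exactly $n$ clusters of diameter $O(\varepsilon)$. If $T$ also tends to infinity, then with probability tending to one the network mimics $\mathcal M$ on words of every length. Each loop is then represented by an attractive fixed point, and each cycle by an attractive periodic orbit of the same period. For networks whose state neurons bypass the hidden layer we prove only concentration near finite state solutions. The results concern distributions of weights, not trajectories of plain gradient descent.

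## 1 Introduction

Recurrent neural networks (RNNs) trained on finite state problems are known from experiments to gather their states into clusters, from which an automaton can be read off [5], [9], [10]. Tiňo, Horne, Giles and Collingwood [17] made a sharper observation. When their networks had learned a finite state machine (FSM) $\mathcal M$, each state of $\mathcal M$ occupied one region of simple shape. Loops were represented by attractive fixed points and cycles by attractive periodic orbits of matching period. They also found networks that fit the training set but lost the state on long words.

Nothing in the training data prescribes this representation. A large network can memorize the data, split each state into many copies, or represent a loop by a long periodic orbit. We ask whether the observed representation nevertheless occupies almost all of the volume of the weights that fit. The answer is positive when the state neurons read a wide hidden layer, under the size conditions of section 4, in the limit of small error and long training words. The error function contains no penalty term and no information about hidden states, and the dynamics is free of noise.

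First (section 5), the network is compared with $\mathcal M$ as a state machine. For training words of length proportional to $nL$, the networks with error at most $\varepsilon$ occupy a volume of order $\varepsilon^\kappa$, where

$$\kappa=\big((|X|-1)n+1\big)L+nM|X|.$$

Almost all of this volume consists of networks with one cluster for each state of the reduced machine (Theorem 1). The required word length does not depend on the width of the hidden layer, which may be large enough to memorize the whole training set. Second (section 6), we examine the dynamics inside the clusters. As the training words become longer, almost all of the volume belongs to networks that contract the clusters and therefore never lose the state (Theorem 2).

Omlin and Giles [11] constructed stable representations of arbitrary automata. Casey [4] proved that a network that is correct on all words in spite of state noise must contain attractors. Neither result says which representation prevails. In [7] and [19], clustering is built into the learning procedure. The work closest in aim is that of van Rossem and Saxe [13], who explain the merging of states on the parity task by an approximate model of gradient descent. Extrapolation from short sequences was proved for a class of linear RNNs in [6]. Buzaglo *et al.* [3] showed that randomly chosen interpolating feedforward networks generalize on the training distribution when the teacher is narrow.

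The exponent $\kappa$ is twice the learning coefficient in the sense of Watanabe [18]. Determining it requires more than counting equations, because the set of perfect solutions has many singular components, and singularities attract volume. We bound their contributions by a recursive change of variables, in the spirit of Aoyagi and Watanabe [1], and by a theorem of Demailly and Kollár [8].

Sections 2 and 3 collect the facts needed about state machines and analytic functions. Section 4 introduces the network. Section 7 treats untrained hidden layers of polynomial size, and the original architecture of [17], for which our result is weaker.

## 2 State Machines

Let $\mathcal M=(X,Y,Q,\delta,\lambda,q_0)$ be an FSM with next-state function $\delta:Q\times X\to Q$ and output function $\lambda:Q\times X\to Y$. The empty word is $\Lambda$, and $q(w)$ is the state to which a word $w$ leads from $q_0$. An *$x$-loop* is a fixed point of $\delta(\cdot,x)$. An *$x$-cycle of length $k$* is a periodic orbit of $\delta(\cdot,x)$ of least period $k\ge2$.

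Throughout, $\mathcal M$ is reduced, $n=|Q|\ge2$, $|X|\ge2$, and $\mathcal M$ is *strongly connected*: every state is accessible from every other. A reduced machine whose states are accessible from $q_0$ acquires the last two properties when a reset symbol with constant output is added to $X$. Recall that distinct states of a reduced machine are distinguished by a word of length at most $n-1$.

A *cover* of $\mathcal M$ is a finite directed graph with a root, such that

- each vertex $p$ has one outgoing arc $(p,x)$ for each $x\in X$;
- every vertex is accessible from the root;
- the state $q(w)$ depends only on the vertex $p_w$ to which $w$ leads from the root.

The vertex reached from $p$ by $w$ is written $p\cdot w$. By strong connectivity, at least $n$ vertices are accessible from each vertex of a cover. The only cover with $n$ vertices is the transition diagram of $\mathcal M$.

A *spanning tree* is a prefix-closed set of words containing exactly one word $u_p$ leading to each vertex $p$. An arc $(p,x)$ is a *chord* if $u_px$ is not in the tree. A cover with $N$ vertices has $(|X|-1)N+1$ chords, and $|u_p|\le N-1$. We fix a spanning tree of $\mathcal M$ and denote its number of chords by

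$$r=(|X|-1)n+1<|X|n .$$

## 3 Integrals of Analytic Functions

Volumes of sets on which an error is small will be bounded by integrating negative powers of the error. We write $a\lesssim b$ for an inequality that holds up to a constant factor. Two published results are used.

- *Semicontinuity* [8, Main Theorem 0.2]. Let plurisubharmonic functions $\varphi_j$ converge to $\varphi$ in $L^1_{loc}$ near a point of $\mathbb C^k$. If $e^{-2\tau\varphi}$ is integrable near the point for some $\tau>1$, then $e^{-2\varphi_j}\to e^{-2\varphi}$ in $L^1$ on some neighborhood of the point.
- *Principalization* (Hironaka; see [2]). Let finitely many nonzero ideals of real analytic functions be given near a point. There is a proper map $\pi$, composed of blow-ups with smooth centers, such that in suitable local coordinates each pulled back ideal is generated by a monomial and the Jacobian determinant of $\pi$ is a monomial times a unit.

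The following lemma combines them. Its second half is the standard comparison of real and complex singularity exponents [15].

**Lemma 1:** *Let $R(y,t)$ and $G(y,t)$ be real analytic vector functions near the origin of $\mathbb R^k\times\mathbb R$, extended holomorphically, and let $a,c>0$. Suppose that for some $\tau>1$ the function $\big(|R(y,0)|^a|G(y,0)|^c\big)^{-2\tau}$ is integrable near $0\in\mathbb C^k$. Then for every $s\in[0,1)$,*

$$|R|^{-a}\,|G|^{-c}\,|t|^{-s}$$

*is integrable near the origin of $\mathbb R^k\times\mathbb R$.*

**Proof:** Use Euclidean norms and put $\varphi_t=a\log|R(\cdot,t)|+c\log|G(\cdot,t)|$ for complex $t$. These functions are plurisubharmonic and uniformly bounded above, and they tend to $\varphi_0$ almost everywhere as $t\to0$. Hence they converge in $L^1_{loc}$.

There is a ball on which $\int e^{-2\varphi_t}$ is bounded for all small $t$. Otherwise we could choose $t_j\to0$ so that the integral over the ball of radius $1/j$ exceeds $j$, contrary to semicontinuity. Since $|t|^{-2s}$ is locally integrable on $\mathbb C$, the function $|R|^{-2a}|G|^{-2c}|t|^{-2s}$ is integrable near $0\in\mathbb C^{k+1}$.

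Now principalize the ideals generated by the components of $R$, by the components of $G$, and by $t$. In local coordinates $\omega_i$, the real integrand times the Jacobian is comparable to a product $\prod|\omega_i|^{e_i}$. The complexification of $\pi$ is locally one-to-one outside the exceptional set, and it turns the complex integrand into a function comparable to $\prod|\omega_i|^{2e_i}$. Complex integrability gives $e_i>-1$ for all $i$, which is also the condition for real integrability. As $\pi$ is proper, finitely many charts suffice. □

## 4 Recurrent Neural Network

The network has $L$ state neurons, $K$ hidden neurons and $M=|Y|\ge2$ output neurons. Let $g(s)=1/(1+e^{-s})$, applied componentwise. In the state $S\in(0,1)^L$ and on input $x$, the network computes

$$H=g(U_xS),\qquad \tau_x(S)=g(WH),\qquad O_x(S)=g(VH). \tag{1}$$

Here $\tau_x(S)$ is the next state and $O_x(S)$ is the output. Having a separate matrix $U_x$ for each symbol amounts to second-order weights with unary input coding. The hidden and output layers are those of [17]. The difference is that the state neurons read the hidden layer too, as in the deep transition networks of [12].

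We work with the net inputs $z=g^{-1}(S)\in\math\mathbb R^L$ and put

$$h_x(z)=g(U_x\,g(z)),\qquad f_x(z)=Wh_x(z),\qquad o(z)=\big(Vh_x(z)\big)_{x\in X}\in\mathbb R^m,$$

where $m=M|X|$. The initial state $z_\Lambda$ is a parameter, and $z_{wx}=f_x(z_w)$. The *weight vector* is $\theta=(z_\Lambda,U,W,V)$.

Fix $\Delta\in(0,\frac12)$. An output activation is read as $0$ if it is below $\Delta$, and as $1$ if it is above $1-\Delta$. The target $c(y)$ for an output symbol $y$ is its unary code, with $0$ and $1$ replaced by the attainable values $\Delta/2$ and $1-\Delta/2$. The *training error* is

$$E_T(\theta)=\sup_{|w|<T}\ \max_{x\in X}\big|O_x(g(z_w))-c(\lambda(q(w),x))\big|_\infty ,\qquad T\le\infty .$$

If $E_\infty<\Delta/2$, the network exactly mimics $\mathcal M$.

Let $\mathbf P$ be the uniform distribution on the cube $\Omega=\{|\theta|_\infty\le B\}$. A *typical network* is one drawn from

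$$\mathbf P_{T,\varepsilon}=\mathbf P(\ \cdot\mid E_T\le\varepsilon).$$

Put $o^*_q=\big(g^{-1}(c(\lambda(q,x)))\big)_{x\in X}$ and

$$\tilde E_T=\sup_{|w|<T}\big|o(z_w)-o^*_{q(w)}\big|_\infty .$$

On $\Omega$ we have $E_T\le\tilde E_T\lesssim E_T$, with a constant independent of $T$. The first two derivatives of $f_x$ and $o$ are bounded uniformly in $z$ and in $\theta\in\Omega$.

We first show that a wide hidden layer makes the values and derivatives of these maps at distinct points essentially unconstrained. An analytic map of $\theta$ has *bounded density near $\theta^*$* if it sends Lebesgue measure on some neighborhood of $\theta^*$ to a measure with bounded density. We require this both for real and for complex $\theta$.

**Lemma 2:** *Given $N$, let $K$ be large enough in terms of $N,|X|,L,M$. Let $\theta^*$ be any real weight vector and $z_1^*,\dots,z_N^*$ distinct points of $\mathbb R^L$. Put*

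$$\Phi_z(\theta)=\big(z_\Lambda,\ f_x(z_i),\ Df_x(z_i),\ o(z_i),\ Do(z_i)\big)_{x\in X,\ i\le N}.$$

*(a) $\Phi_z$ has bounded density near $\theta^*$, uniformly for $z$ near $z^*$.*

*(b) Suppose the $z_i^*$ are the states reached at $\theta^*$ by a prefix-closed set of $N$ words, and let $z(\theta)$ be the states reached by the same words at $\theta$. Then $\Phi(\theta)=\Phi_{z(\theta)}(\theta)$ has bounded density near $\theta^*$.*

**Proof:** Let $A=N|X|(L+1)$, and let $\mathbf H$ be the $K\times A$ matrix with columns $h_x(z_i)$ and $\partial_lh_x(z_i)$. Each row depends only on the weights $u=(u_x)_{x\in X}$ of one hidden neuron. For $\omega\in\mathbb C^A$, the corresponding entry of $\mathbf H\omega$ is

$$\phi(u)=\sum_{x,i}\Big[\alpha_{xi}\,g(u_x\cdot S_i)+g'(u_x\cdot S_i)\,u_x\cdot\beta_{xi}\Big], \tag{2}$$

where $S_i=g(z_i)$ and $(\alpha,\beta)$ arises from $\omega$ by an invertible diagonal scaling.

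We claim that $\phi\not\equiv0$ when the $z_i$ are real and distinct and $\omega\ne0$. All odd Taylor coefficients of $g$ at $0$ are nonzero. So if $\phi\equiv0$, each functional

$$P\mapsto\sum_i\big[\alpha_{xi}P(S_i)+\beta_{xi}\cdot\nabla P(S_i)\big]$$

annihilates all odd powers of linear forms, and hence all odd polynomials. The $2N$ points $\pm S_i$ are distinct, so odd polynomials take arbitrary values and gradients at the $S_i$. Thus $\omega=0$, which proves the claim.

Since $g'=g(1-g)$, every $u$-derivative of $\phi$ is a fixed polynomial in $\alpha,\beta,S,u$ and the numbers $g(u_x\cdot S_i)$. By Hilbert's basis theorem, the ideal of all these polynomials is generated by those of order at most some $\nu=\nu(N,|X|,L)\ge1$. By the claim, $\phi$ therefore vanishes to order at most $\nu$ at every real $u$.

Let $e=1$ in the real case and $e=2$ in the complex case. By the Weierstrass preparation theorem, with $(\omega,z)$ as parameters, $\phi$ is locally a unit times a monic polynomial of degree at most $\nu$ in one linear coordinate of $u$. The sphere $|\omega|=1$ is compact. Hence, near the weights of each hidden neuron of $\theta^*$,

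$$\mathrm{vol}\{u:|\phi(u)|\le s\}\lesssim s^{e/\nu}$$

uniformly for $|\omega|=1$ and $z$ near $z^*$.

Let $\sigma$ be the least singular value of $\mathbf H$. Take an $s$-net of the sphere with $O(s^{-eA})$ points. As the $K$ rows depend on disjoint sets of weights,

$$\mathrm{vol}\{U:\sigma\le s\}\lesssim s^{e(K/\nu-A)} .$$

For fixed $U$, the map $\Phi_z$ keeps $z_\Lambda$ and multiplies the $L+M$ rows of $W$ and $V$ by $\mathbf H$. Its density is therefore $O(\sigma^{-eA(L+M)})$. The integral of this bound over $U$ is uniformly finite when $K>\nu A(L+M+1)$. This proves (a).

For (b), note that the points $z(\theta)$ occur among the entries of $\Phi(\theta)$, because the set of words is prefix-closed. So $|\Phi(\theta)-\Phi(\theta')|\le s$ implies $|\Phi_{z(\theta')}(\theta)-\Phi(\theta')|\lesssim s$. By (a), the preimage under $\Phi$ of any small ball has volume at most a constant times the volume of the ball. □

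The proof also shows that, for given distinct points, $\mathbf H$ has independent columns for some $U$. We can thus choose distinct points $z_q$, $q\in Q$, and a weight vector $\theta^s$ such that $\mathbf H$ has independent columns at these points and

$$z_\Lambda=z_{q_0},\qquad f_x(z_q)=z_{\delta(q,x)},\qquad Df_x(z_q)=0,\qquad o(z_q)=o_q^* . \tag{3}$$

Put

$$\kappa=rL+mn,\qquad N_0=n+\lfloor rL/m\rfloor,\qquad T_0=N_0+n .$$

Then $m(N_0+1)\ge\kappa+1$ and $T_0\le n(L+4)/2$.

**Assumptions for sections 5 and 6:**

- $L\ge9|X|n$, or $M\ge n$ (in which case $L\ge1$ is arbitrary);
- $K$ is large enough for Lemma 2 to hold for all $N\le N_0+1$;
- $B>|\theta^s|_\infty$.

## 5 Typical RNN as a State Machine

### 5.1 Defects

We begin with networks of zero training error.

**Lemma 3:** *Let $N_*\ge1$, $T\ge N_*+n$ and $E_T(\theta)=0$. Then one of the following holds.*

- *There is a prefix-closed set of $N_*+1$ words leading to distinct network states.*
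- *The accessible network states form a cover of $\mathcal M$ with at most $N_*$ vertices, and $E_\infty(\theta)=0$.*

**Proof:** Start with $\{\Lambda\}$, and keep adding one-symbol extensions that lead to new network states. Suppose the process stops with $N\le N_*$ words. Then for every word $u$ in the set and every $x$, there is a word $u'$ in the set with $z_{ux}=z_{u'}$.

Both $ux$ and $u'$ have length at most $N$, so the network is correct on all their continuations of length at most $n-1$. Hence $q(ux)=q(u')$. By induction on $|w|$, the state $z_w$ is one of these $N$ states and determines $q(w)$. The outputs at these states equal their targets. □

Fix a cover with $N$ vertices and a spanning tree. Let $o^*_p$ be the target of the state of $\mathcal M$ that corresponds to $p$. For an arbitrary $\theta$, put $z_p=z_{u_p}$ and

$$v_{p,x}=f_x(z_p)-z_{p\cdot x},\qquad b_p=o(z_p)-o^*_p,\qquad J_{p,x}=Df_x(z_p),\qquad C_p=Do(z_p).$$

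The vector $v_{p,x}$ is zero unless $(p,x)$ is a chord. The list $\zeta(\theta)=(v,b)$, with $v$ restricted to chords, is the *defect* of $\theta$ with respect to the cover. For $\mathcal M$ itself, the defect is denoted by $\xi(\theta)\in\mathbb R^\kappa$. It vanishes exactly when the network has $n$ accessible states and $E_\infty=0$. By Lemma 2(b), $(\zeta,J,C)$ has bounded density near every weight vector at which the $z_p$ are distinct, provided $N\le N_0+1$.

It is useful to prescribe a defect $\eta=(v,b)$ independently of $\theta$. With $p=p_w$, define

$$e_\Lambda=0,\qquad e_{wx}=f_x(z_p+e_w)-f_x(z_p)+v_{p,x},\qquad F_w(\theta,\eta)=o(z_p+e_w)-o(z_p)+b_p . \tag{4}$$

For $\eta=\zeta(\theta)$ we have $e_w=z_w-z_{p_w}$, and $F_w$ is the actual error $o(z_w)-o^*_{q(w)}$.

The map $F=(F_w)_{|w|<T}$ is analytic and vanishes at $\eta=0$. Its derivative with respect to $\eta$ at $0$ is a linear map $\Gamma_T=\Gamma_T(J,C)$, given by

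$$\ell_\Lambda=0,\qquad \ell_{wx}=J_{p,x}\ell_w+v_{p,x},\qquad (\Gamma_T\eta)_w=b_p+C_p\ell_w . \tag{5}$$

We measure $\Gamma_T\eta$ in the maximum norm.

Let $J_{p,w}$ be the product of the matrices $J$ along the path from $p$ labeled $w$. For a chord $(p,x)$ with $p'=p\cdot x$, equation (5) gives

$$(\Gamma_T\eta)_{u_p}=b_p,\qquad (\Gamma_T\eta)_{u_pxw}-(\Gamma_T\eta)_{u_{p'}w}=C_{p'\cdot w}\,J_{p',w}\,v_{p,x}. \tag{6}$$

### 5.2 Hidden defects

A network can have a large defect and a small error if the products in (6) happen to be small. We show that such concealment costs more volume than it gains. Fix a cover with $N\le N_0$ vertices, and let $r_p$ be the number of chords ending in $p$.

For integers $0\le d_p\le L$ indexed by the vertices, put

$$D=\sum_pd_p,\qquad k_p=L-d_p,\qquad a_p=r_p+\sum_{(p',x):\,p'\cdot x=p}d_{p'}-d_p ,$$

$$\mu(d)=\sum_pa_pk_p+m(N+D).$$

Call $d$ *admissible* if all $a_p\ge0$. Informally, $d_p$ is the number of directions in which the cluster at $p$ has spread, and $\mu(d)$ is the number of conditions needed to hide them. Note that $\mu(0)$ is the dimension of the defect. It equals $\kappa$ if $N=n$ and is at least $\kappa+1$ if $N>n$.

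**Lemma 4:** *Every admissible $d\ne0$ satisfies $\mu(d)\ge\kappa+1$.*

**Proof:** It suffices to show that $\sum a_pk_p+mD>rL$. Let $d^*=\max d_p$. Since

$$\sum_pa_p=(|X|-1)(N+D)+1\ge r+d^*,$$

we have

$$\sum_pa_pk_p+mD\ \ge\ (r+d^*)(L-d^*)+md^*\ =\ rL+d^*(L-d^*-r+m).$$

This settles the case $d^*\le L-r$. It also settles the case $M\ge n$, in which $m>r$.

In the remaining case $L\ge9r$, and some vertex $p_0$ has $k_{p_0}<r$. We may assume that $\sum a_pk_p\le rL$. Along a path $p_0,\dots,p_j$ without repeated vertices,

$$a_{p_i}\ge\max\{0,\ k_{p_i}-k_{p_{i-1}}\},\qquad\text{so}\qquad k_{p_i}^2-k_{p_{i-1}}^2\le2a_{p_i}k_{p_i}.$$

Summation gives $k_{p_j}^2\le r^2+2rL<L^2/4$. Thus $d_p>L/2$ at every vertex accessible from $p_0$, and there are at least $n$ such vertices. Hence $mD>mnL/2\ge|X|nL>rL$. □

**Lemma 5:** *Let $0<c<\kappa+1$. As a function of the independent complex variables $(\eta,J,C)$, the quantity $|\Gamma_{T_0}(J,C)\eta|^{-2c}$ is locally integrable on $\{\eta\ne0\}$.*

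**Proof:** Let $d$ be admissible with $N+D\le N_0+1$. A *configuration of type $d$* consists of

- $a_p$ vectors of $\mathbb C^{k_p}$ attached to each vertex $p$;
- $m(N+D)$ scalars;
- matrices $J_{p,x}:\mathbb C^{k_p}\to\mathbb C^{k_{p\cdot x}}$ and $C_p:\mathbb C^{k_p}\to\mathbb C^m$.

The vectors and scalars form a point $\eta\in\mathbb C^{\mu(d)}$. Let $|\eta|$ be the largest of their Euclidean norms. Let $\Psi_d$ be the maximum of the moduli of the scalars and of the numbers

$$|C_{p\cdot w}J_{p,w}\,y|,\qquad y\text{ attached to }p,\quad |w|\le N_0-N-D .$$

For $d=0$ the vectors are the $v_{p,x}$, attached to the ends of the chords, and the scalars are the entries of $b$. By (6), $\Psi_0\lesssim|\Gamma_{T_0}\eta|$.

Fix $\varrho\ge1$ and restrict all matrices to operator norm at most $\varrho$. Let $I(d)$ be the integral of $\Psi_d^{-2c}$ over these matrices and over $|\eta|\le1$. Let $I^\circ(d)$ be the corresponding integral over the surface $|\eta|=1$. Since $\Psi_d$ is homogeneous of degree one in $\eta$,

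$$I(d)\lesssim I^\circ(d)\int_0^1t^{\,2\mu(d)-1-2c}\,dt .$$

By Lemma 4, $I^\circ(d)<\infty$ implies $I(d)<\infty$ whenever $d\neq0$. If $N+D=N_0+1$, then $I(d)<\infty$ directly, because there are more than $c$ scalars.

We now prove that $I^\circ(d)<\infty$ for $N+D\le N_0$, by downward induction on $D$. On a face of the surface where some scalar has modulus one, $\Psi_d\ge1$. Consider a face where a vector $y$ attached to $p$ has norm one. Both the integrand and the domain are invariant under unitary changes of coordinates at $p$, so we may fix $y$ to be the last coordinate vector.

Let $\Pi$ be the projection $1-yy^*$ at $p$, and the identity at the other vertices. Form a new configuration as follows.

- Remove $y$, and replace each other vector $y'$ by $\Pi y'$.
- For each $x$, attach the vector $\Pi J_{p,x}y$ to $p\cdot x$.
- Add the $m$ entries of $C_py$ to the scalars.
- Replace the matrices by $\Pi J\Pi$ and $C\Pi$, acting on the ranges of $\Pi$.

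Its type $d'$ is obtained by increasing $d_p$ by one. The coordinates of the new configuration are distinct coordinates of the old one, and the omitted coordinates range over a bounded set.

Moreover, $\Psi_{d'}\lesssim\Psi_d$. This is clear for the scalars. In one of the products defining $\Psi_{d'}$, expand every factor $1-yy^*$. The term containing no $yy^*$ is an old product whose path is at most one step longer. Every other term, cut at its leftmost factor $yy^*$, is a bounded multiple of an old product starting with $y$.

The integral over the face is therefore $\lesssim I(d')$, after rescaling the new $\eta$ by $1/\varrho$. This is finite by the induction hypothesis. We obtain $I^\circ(0)<\infty$ for every $\varrho$, and homogeneity gives the lemma. □

### 5.3 Collapse to the reduced machine

We return to the nonlinear network.

**Lemma 6:** $\displaystyle\int_\Omega \tilde E_{T_0}(\theta)^{-\kappa-3/4}\,|\xi(\theta)|\,d\theta<\infty .$

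**Proof:** Write $\tilde E=\tilde E_{T_0}$. Its zero set is a proper analytic set and has measure zero. By compactness, it suffices to prove integrability near each $\theta^*$ with $\tilde E(\theta^*)=0$. Apply Lemma 3 with $N_*=N_0$.

In the first case of that lemma, the values of $o$ at $N_0+1$ distinct states have bounded density by Lemma 2(b). The corresponding words have length at most $N_0<T_0$, so $\tilde E$ bounds the distance of these values from their targets. There are $m(N_0+1)\ge\kappa+1$ values, and hence $\tilde E^{-\kappa-3/4}$ is integrable.

In the second case $\theta^*$ realizes a cover with $N\le N_0$ vertices. Let $\zeta$ be the defect for this cover, so that $\zeta(\theta^*)=0$. If $N=n$, we use the fixed spanning tree, so that $\zeta=\xi$. Put $\mu=\mu(0)$ and

$$R(\theta,\eta,t)=\zeta(\theta)-t\eta,\qquad G(\theta,\eta,t)=F(\theta,t\eta)/t .$$

Both maps are analytic. At $t=0$ they equal $\zeta(\theta)$ and $\Gamma_{T_0}(J(\theta),C(\theta))\eta$.

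The map $(\zeta,J,C)$ has bounded density. Together with Lemma 5, this shows that $|R|^{-2a}|G|^{-2c}$, taken at $t=0$, is locally integrable in the complex variables $(\theta,\eta)$ for $\theta$ near $\theta^*$ and $\eta\ne0$, whenever $0<a<\mu$ and $0<c<\kappa+1$. So Lemma 1 applies with

$$a=\mu-\tfrac18,\qquad c=\kappa+\tfrac78,\qquad s=\tfrac78 .$$

By compactness of the shell $\frac14\le|\eta|\le2$, the real integral

$$\iiint|R|^{-a}\,|G|^{-c}\,|t|^{-s}\,d\eta\,dt\,d\theta \tag{7}$$

over this shell, small $t$, and $\theta$ near $\theta^*$ is finite.

Fix $\theta$ close to $\theta^*$ with $\tilde E>0$. Since $\tilde E\lesssim|\zeta|$, there is a constant $c_1>0$ with $c_1\tilde E\le|\zeta|/4$. Consider the pairs $(\eta,t)$ with

$$|\zeta|\le t\le2|\zeta|,\qquad|\zeta-t\eta|\le c_1\tilde E .$$

They lie in the domain of (7) and have volume $\gtrsim|\zeta|(\tilde E/|\zeta|)^\mu$. For these pairs $|R|\lesssim\tilde E$. Since $F$ is Lipschitz and $|F(\theta,\zeta)|_\infty=\tilde E$, we also have $|G|\lesssim\tilde E/|\zeta|$. Their contribution to the inner integral of (7) is thus at least a constant times

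$$\tilde E^{\,\mu-a-c}\,|\zeta|^{\,1-\mu+c-s}=\tilde E^{-\kappa-3/4}\,|\zeta|^{\,\kappa+1-\mu}.$$

If $N=n$, the last factor is $|\xi|$. If $N>n$, it is at least one near $\theta^*$, while $|\xi|$ is bounded. □

From now on, $J$, $C$ and $\Gamma_T$ refer to $\mathcal M$ itself. Let $\varrho$ bound the norms of these matrices $J$ and $C$ on $\Omega$. Define the decreasing family of sets

$$\mathcal D_T=\big\{(\eta,J,C)\text{ real}:\ |\Gamma_T(J,C)\eta|\le1,\ \ \|J_{q,x}\|\le\varrho,\ \ \|C_q\|\le\varrho\big\}.$$

**Lemma 7:** *The set $\mathcal D_{T_0}$ has finite volume, and*

$$\mathbf P\big(\tilde E_{T_0}\le\varepsilon,\ |\xi|>\varepsilon^{2/3}\big)=O(\varepsilon^{\kappa+1/12}). \tag{8}$$

*There is a constant $A_0$ such that, for every finite $T\ge T_0$ and every Borel set $\mathcal B$,*

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\kappa}\,\mathbf P\Big(\tilde E_T\le\varepsilon,\ \big(\tfrac{\xi}{2\varepsilon},J,C\big)\in\mathcal B\Big)\le A_0\,\mathrm{vol}(\mathcal D_T\cap\mathcal B). \tag{9}$$

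**Proof:** Apply Lemmas 5 and 1, with $R=1$ and $G=\Gamma_{T_0}\eta$ independent of $t$. They show that $|\Gamma_{T_0}\eta|^{-\kappa-1/2}$ is integrable over the bounded real matrices and $1\le|\eta|\le2$. Since $\eta\in\mathbb R^\kappa$, homogeneity makes it integrable over $|\eta|\ge1$. It is at least one on $\mathcal D_{T_0}$, so this set has finite volume.

Estimate (8) follows from Lemma 6 and Markov's inequality.

If $|\xi|\le\varepsilon^{2/3}$, then $F(\theta,\xi)=\Gamma_T\xi+O(\varepsilon^{4/3})$ for fixed $T$, uniformly on $\Omega$. So for small $\varepsilon$, the bound $\tilde E_T\le\varepsilon$ implies $(\xi/2\varepsilon,J,C)\in\mathcal D_T$.

As $\varepsilon\to0$, such weights approach the compact set $\{\theta\in\Omega:\xi=0\}$. On this set the points $z_q$ are distinct, because $\mathcal M$ is reduced. Hence $(\xi,J,C)$ has bounded density on a neighborhood of it that does not depend on $T$. This gives (9). □

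**Theorem 1:** *Under the assumptions of section 4, fix a finite $T\ge T_0$.*

- *$\mathbf P(E_T\le\varepsilon)$ lies between two positive multiples of $\varepsilon^\kappa$ for all small $\varepsilon$.*
- *There is a $\gamma>0$ with the following property. For every $\alpha>0$ there is a constant $A$ such that, for all small $\varepsilon$, with $\mathbf P_{T,\varepsilon}$-probability at least $1-\alpha$ we have $|\xi|\le A\varepsilon$, and all words $w,w'$ of length at most $T$ satisfy*

$$|z_w-z_{w'}|\le A\varepsilon\quad\text{if }q(w)=q(w'),\qquad\qquad|z_w-z_{w'}|\ge\gamma\quad\text{if }q(w)\ne q(w').$$

**Proof:** The upper bound is (9) with $\mathcal B$ the whole space.

For the lower bound, $\xi$ is a submersion at $\theta^s$. Indeed, the columns of $\mathbf H$ are independent, so $W$ and $V$ can change all the $v_{q,x}$ and $b_q$ arbitrarily while the transitions of the spanning tree stay fixed. Thus $\mathbf P(|\xi|\le\varepsilon)\gtrsim\varepsilon^\kappa$, even within any fixed neighborhood of $\theta^s$. By (4), there is a constant $A_1>1$ such that on $\Omega$

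$$|z_w-z_{q(w)}|+|o(z_w)-o^*_{q(w)}|\le A_1^{|w|+1}|\xi|\qquad\text{for all }w. \tag{10}$$

Hence $E_T\lesssim|\xi|$, and the lower bound follows.

Now apply (9) with $\mathcal B=\{|\eta|>j\}$. The right-hand side tends to zero as $j\to\infty$. Dividing by the lower bound shows that $|\xi|\le A\varepsilon$ with probability at least $1-\alpha$, for a suitable $A$. Inequality (10) then bounds the diameters of the clusters, after enlarging $A$. The clusters are separated because the mutual distances of the $z_q$ are bounded below near the compact set $\{\theta\in\Omega:\xi=0\}$. □

In words, clustering the states of a typical network at any scale well between $\varepsilon$ and $\gamma$ recovers the states of $\mathcal M$, with no minimization step.

**Corollary 1:** *Same assumptions as in Theorem 1.*

*(a) There is an $a>0$ such that, with $\mathbf P_{T,\varepsilon}$-probability tending to one as $\varepsilon\to0$, the decoded output is correct on all words of length at most $a\log(1/\varepsilon)$.*

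*(b) Let $\mathcal E$ be the sum of squared output errors over the training set. The second part of Theorem 1 also holds for the distribution on $\Omega$ with density proportional to $\exp(-\mathcal E/\varepsilon^2)$.*

**Proof:** Part (a) follows from (8), (10) and the lower bound in Theorem 1.

For (b), note that $E_T^2\le\mathcal E\lesssim E_T^2$. By Theorem 1, the normalizing integral is $\gtrsim\varepsilon^\kappa$. The set $\{E_T>j\varepsilon\}$ contributes $\lesssim\varepsilon^\kappa\sum_{i\ge j}(i+1)^\kappa e^{-i^2}$, which is a small multiple of $\varepsilon^\kappa$ for large $j$. On the remaining set the weight $\exp(-\mathcal E/\varepsilon^2)$ is at most one, and Theorem 1 applies with tolerance $j\varepsilon$. □

The distribution in (b) is the equilibrium of continuous-time gradient descent on the squared error, with white noise added to the weights and reflection at the boundary of $\Omega$.

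## 6 Typical RNN as a Collection of Dynamical Systems

Theorem 1 does not say that the clusters attract. They might surround saddle points, and the network might then lose the state on long words, as observed in [17].

We say that a network *stably represents* $\mathcal M$ if for each $q\in Q$ there are a norm $\|\cdot\|_q$ on $\mathbb R^L$ and a closed ball $B_q$ in this norm, such that

- $z_\Lambda\in B_{q_0}$;
- $f_x$ maps $B_q$ into the interior of $B_{\delta(q,x)}$, and is a strict contraction with respect to the norms of these two balls;
- the decoded output on input $x$ is $\lambda(q,x)$ throughout $B_q$.

**Observation 1:** *Suppose that a network stably represents $\mathcal M$. Then it mimics $\mathcal M$ on all words, even under sufficiently small perturbations of its state at every step. Furthermore,*

- *an $x$-loop in $q$ corresponds to an attractive fixed point of $\tau_x$, which attracts all of $g(B_q)$;*
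- *an $x$-cycle of length $k$ corresponds to an attractive periodic orbit of $\tau_x$ of least period $k$, which attracts the regions $g(B_q)$ of the cycle.*

Indeed, every network state in $B_q$ is equivalent to $q$, so the balls are disjoint. The rest follows from the contraction principle.

Let $\mathcal K_j$ be the set of families $J$ such that $\|J_{q,w}\|\le\frac12$ for all $q$ and all words $w$ of length $j$.

**Lemma 8:** *For every $j\ge1$ there is an $\varepsilon_j>0$ with the following property. If $\theta\in\Omega$, $J\in\mathcal K_j$ and $|\xi|\le\varepsilon_j$, then the network stably represents $\mathcal M$, and $\tilde E_\infty\lesssim|\xi|$ with a constant that may depend on $j$ but not on $\theta$.*

**Proof:** We use the adapted norms of Rota and Strang [14]. Put $\beta=2^{-1/j}$ and

$$\|y\|_q=\max_{|w|<j}\beta^{-|w|}|J_{q,w}y| .$$

These norms are equivalent to the Euclidean norm, uniformly in $\theta$. Since $J\in\mathcal K_j$,

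$$\|J_{q,x}y\|_{\delta(q,x)}\le\beta\|y\|_q .$$

Let $B_q$ be the ball centered at $z_q$ with a small radius, independent of $q$ and $\theta$. The second derivatives are bounded, so $f_x$ has Lipschitz constant at most $\beta'=(1+\beta)/2$ on $B_q$. For small $|\xi|$ it maps $B_q$ into the interior of $B_{\delta(q,x)}$. If the radius and $|\xi|$ are small enough, the outputs on $B_q$ differ from their targets by less than $\Delta/2$.

Finally, (4) gives $\|e_{wx}\|\le\beta'\|e_w\|+O(|\xi|)$ in the respective norms. So $e_w=O(|\xi|)$ uniformly in $w$. □

The next lemma shows that, apart from a null set, only contracting networks tolerate a positive volume of defects on all words. Let $\mathcal D_\infty=\bigcap_T\mathcal D_T$ and

$$\rho(J)=\limsup_{j\to\infty}\ \max_{q,\ |w|=j}\|J_{q,w}\|^{1/j}.$$

**Lemma 9:** *The set $\mathcal D_\infty\cap\{\rho(J)\ge1\}$ has volume zero.*

**Proof:** Since $\rho(sJ)=s\rho(J)$ for $s>0$, the set $\{\rho=1\}$ meets each ray at most once and is null.

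For almost every $(J,C)$ in the bounded range under consideration, all $J_{q,x}$ are invertible and the fiber of $\mathcal D_{T_0}$ has finite volume. The latter means that $\Gamma_{T_0}$ is injective. Take such a pair, and suppose that the fiber of $\mathcal D_\infty$ has positive volume. By Fubini's theorem, it suffices to show that $\rho(J)\le1$.

The fiber is convex and symmetric, so it contains a neighborhood of zero. Let $q_1$ be the end of a chord. By (6), the matrices

$$C_{q_1\cdot w}J_{q_1,w},\qquad w\in X^*, \tag{11}$$

are uniformly bounded.

These matrices have no common nonzero null vector. By (5), such a vector placed on the chord would give a nonzero $\eta$ with $\Gamma_{T_0}\eta=0$. From any state $q$ some word leads to $q_1$, and its matrix is invertible. Hence, for each $q$, finitely many of the matrices $C_{q\cdot w'}J_{q,w'}$ have no common nonzero null vector.

Apply them with $q=q_1\cdot w$ to the vector $J_{q_1,w}y$. The results are matrices (11) applied to $y$. It follows that $J_{q_1,w}$ is bounded uniformly in $w$. Every state is accessible from $q_1$ through an invertible product, so all $J_{q,w}$ are uniformly bounded, and $\rho(J)\le1$. □

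**Theorem 2:** *Under the assumptions of section 4, for every $\alpha>0$ there are $T_*<\infty$ and $\varepsilon_*>0$ such that*

$$\mathbf P_{T,\varepsilon}\big(\text{the network stably represents }\mathcal M\big)\ge1-\alpha$$

*for all $T_*\le T\le\infty$ and all $0<\varepsilon\le\varepsilon_*$.*

**Proof:** By (3), $J\in\mathcal K_1$ near $\theta^s$. Lemma 8 and the submersion property of $\xi$ at $\theta^s$ give

$$\mathbf P(E_T\le\varepsilon)\ge\mathbf P(E_\infty\le\varepsilon)\gtrsim\varepsilon^\kappa , \tag{12}$$

with a constant independent of $T$.

If $\rho(J)<1$, then $J\in\mathcal K_j$ for all large $j$. A point outside $\mathcal D_\infty$ lies outside $\mathcal D_j$ for all large $j$. By Lemma 9 and dominated convergence within $\mathcal D_{T_0}$,

$$\vartheta_j=\mathrm{vol}\big(\mathcal D_j\cap\{J\notin\mathcal K_j\}\big)\longrightarrow0 .$$

Fix $j\ge T_0$, and let $\varepsilon^{2/3}\le\varepsilon_j$. By Lemma 8, a network that does not stably represent $\mathcal M$ has $J\notin\mathcal K_j$ or $|\xi|>\varepsilon^{2/3}$. So (8) and (9) give

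$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\kappa}\,\mathbf P\big(\tilde E_j\le\varepsilon,\ \text{no stable representation}\big)\le A_0\vartheta_j .$$

For $T\ge j$ we have $\tilde E_j\lesssim E_T$, with a constant independent of $j$ and $T$. Divide by (12), and take $T_*=j$ with $\vartheta_j$ sufficiently small. □

Thus a finite training set suffices for a typical network to be correct on words of every length. The case $T=\infty$ says that the representation of Observation 1 also dominates among all networks that mimic $\mathcal M$ with high accuracy.

## 7 Two Other Network Models

The bound on $K$ in Lemma 2 is not explicit. It becomes polynomial if the hidden weights are chosen at random and then left untrained. The dimension count below follows Sontag [16].

**Theorem 3:** *Let $L\ge9|X|n$ or $M\ge n$, and let $K\ge5|X|nL^2$. For almost every $U$, and all $B$ large enough in terms of $U$, Theorems 1 and 2 hold with $U$ fixed and $(z_\Lambda,W,V)$ uniformly distributed in the cube.*

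**Proof:** Let $N\le N_0+1\le2nL$. The lists consisting of $N$ distinct points and a real unit vector $\omega$ form a manifold of dimension

$$NL+N|X|(L+1)-1<K.$$

For each such list, the function (2) is not identically zero. So the equation $\mathbf H\omega=0$ confines the weights of each of the $K$ hidden neurons to a proper analytic subset.

The analytic set of all solutions $(z,\omega,U)$ therefore has smaller dimension than the space of the $U$, and its projection to that space is null. For every other $U$, the matrix $\mathbf H$ has independent columns at all lists of distinct points. Then $\sigma$ is locally bounded below, Lemma 2 holds with $U$ fixed, and (3) can be solved. The remaining proofs are unchanged. □

In the model of [17] the state neurons bypass the hidden layer. The outputs are as in (1), but

$$\tau_x(S)=g(W_xS). \tag{13}$$

Counting the initial state, the dynamics has $P=|X|L^2+L$ parameters. We again take all weights, including the initial net input, uniformly in a cube $\Omega$.

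**Theorem 4:** *Consider the model (13) with $L\ge n$. Put $N_1=n+\lfloor P/m\rfloor$, fix a finite $T\ge N_1+n$, and let $K$ and then $B$ be sufficiently large. Let $\mathcal Z\subseteq\Omega$ be the set of networks with at most $N_1$ accessible states and $E_\infty=0$. Then for every $\gamma>0$,*

$$\mathbf P_{T,\varepsilon}\big(\mathrm{dist}(\theta,\mathcal Z)\ge\gamma\big)=O(\varepsilon).$$

**Proof:** Choose linearly independent states $S_q\in(0,1)^L$ and solve $W_xS_q=g^{-1}(S_{\delta(q,x)})$. Choose the initial state, $U$ and $V$ as in (3), and let this network be interior to $\Omega$.

Suppose that the $P$ dynamical parameters are within $\varepsilon$ of these values, and that the $mn$ outputs at the points $S_q$ are within $\varepsilon$ of their targets. Then $E_T=O(\varepsilon)$. Hence

$$\mathbf P(E_T\le\varepsilon)\gtrsim\varepsilon^{P+mn}.$$

Lemma 3 does not depend on the form of $\tau_x$. So a network outside $\mathcal Z$ with $E_T=0$ reaches $N_1+1$ distinct states by words of length at most $N_1$. The states do not depend on $(U,V)$. By the part of Lemma 2(a) that concerns $o$, the set $\{E_T\le\varepsilon\}$ has volume $O(\varepsilon^{m(N_1+1)})$ near such a network.

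Since $m(N_1+1)\ge P+mn+1$, compactness of $\{\theta\in\Omega:\mathrm{dist}(\theta,\mathcal Z)\ge\gamma\}$ completes the proof. □

## 8 Discussion

The two views of an RNN taken in [17] correspond to two separate effects on the volume of weights. The automaton structure determines the exponent of $\varepsilon$. Each additional network state brings additional output conditions, and each merger of states brings $L$ conditions. Under our assumptions the reduced machine is strictly the cheapest arrangement, even when singular networks are taken into account. The dynamics then determines the coefficient of $\varepsilon^\kappa$. Contracting networks keep a positive share of it for all training lengths, while the share of the others tends to zero.

This is consistent with a further finding of [17], that a correct transition diagram can be extracted from a network that fails on long words. At the training length $T_0$, Theorem 1 already gives the correct clusters, but Corollary 1 guarantees correct outputs only for about $\log(1/\varepsilon)$ steps. Longer training words are what select the attractors.

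For the model (13), we have proved neither minimality nor stability. Lemma 2 is not available for its next-state maps, since a wide layer of this kind can imitate a narrow one by duplicating neurons. Which representation dominates in that model remains open.

Our estimates give no explicit values for $\varepsilon_*$ and $T_*$, and the training set contains exponentially many words. Corollary 1 describes the equilibrium of noisy gradient descent, but not the time needed to reach it. It would be interesting to know whether the bifurcations encountered by ordinary gradient descent lead to the same networks that are selected by volume.
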